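# The Size of Smooth Submodular Reformulations of Soft Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft constraint problem that is not submodular can be rewritten as one that is, using new variables and larger domains. We determine how large the rewritten problem must be. We consider reformulations that preserve the optimal value, have a fixed feasible set, and have costs that depend differentiably (for example, linearly) on the original cost tables.

For a connected constraint graph with $n$ variables, $M$ values per variable and treedepth $d$, binary submodular constraints of total domain size $nM^d$ suffice. We prove that size $\bigl(M/O(n^{18}\log^8 M)\bigr)^d$ is necessary. This holds even for submodular functions of unbounded arity, and even if they need only give a lower bound as tight as the basic linear programming relaxation. No complexity assumption is used.

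Two consequences remain true when each cost table may first be transformed separately by locally Lipschitz maps. First, shortest path on $k$ vertices requires submodular reformulations, and in particular cut networks, of size $k^{\Theta(\log k)}$. Second, matching the basic relaxation on $n$ three-valued variables requires size $2^{\Omega(n^{1/40})}$, whereas for two values roof duality achieves size $2n$.

## 1. Introduction

A tractable class of constraints is useful to the extent that problems can be modelled in it. Cohen, Cooper, Jeavons, and Krokhin (2004) showed that any collection of unary and binary submodular soft constraints over an ordered domain can be solved by one minimum cut computation. They also showed that admitting any further binary function makes the class NP-hard, and they proposed the class as a modelling language.

Their maximality theorem leaves open what can be achieved by changing the variables and domains. Since every unary function is submodular, such changes can achieve a great deal.

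**Example 1.1** Suppose that we wish to minimize $\alpha(x_1,x_2)+\beta(x_2,x_3)$ over $\{1,\dots,M\}^3$, where the tables $\alpha$ and $\beta$ are arbitrary. Introduce the variables
$$y_1=(x_2,x_1),\qquad y_2=x_2,\qquad y_3=(x_2,x_3),$$
and order pairs lexicographically. Then $\alpha$ and $\beta$ become unary constraints. The requirement that $y_2$ be the first component of $y_1$ is a crisp submodular constraint, and likewise for $y_3$. The problem is now binary submodular, with domains of size at most $M^2$. □

The same device works on any constraint graph $G$, with domains of size $M^{\mathrm{td}(G)}$, where $\mathrm{td}$ denotes treedepth. For a path with $n$ variables this is about $M^{\log n}$, although dynamic programming solves the problem in $O(nM^2)$ steps. One might expect a cleverer network, or a submodular function of higher arity, to do much better.

Earlier work does not settle this question.

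- The inexpressibility results of Živný, Cohen, and Jeavons (2009) and Iwamasa (2018) concern gadgets for single functions whose variables are kept, or are encoded one at a time. They do not cover Example 1.1.
- Lower bounds for linear programs (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015) cannot exclude small reformulations of a problem that has a small linear program, as path-structured problems do.
- Průša and Werner (2015) showed that the basic linear relaxation with three values is as hard as general linear programming. This is evidence that it cannot be computed by a small cut network, but it is not a size bound.

The closest result we know is due to Komarath, Pandey, and Rahul (2020), extending work of Snir (1980). For fixed $G$, they show that the sum-product version of the problem needs monotone formulas of size $\Theta(M^{\mathrm{td}(G)})$. A formula in $\min$ and $+$ corresponds to a *series-parallel* cut network. Their proof uses the parse trees of the formula, which a general network or submodular function does not have.

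In this paper we show that treedepth gives the correct exponent for all submodular reformulations that preserve the optimal value, have a fixed feasible set, and depend differentiably on the costs (Theorem 4.3 and Proposition 4.4). The lower bound also applies to relaxations that are at least as tight as the basic linear relaxation. It is informative once $M$ exceeds a fixed polynomial in $n$.

We then derive superpolynomial lower bounds for shortest paths, path-structured constraints and the assignment problem, and a bound of $2^{\Omega(n^{1/40})}$ for three-valued analogues of roof duality. These applications allow each table to be preprocessed separately by locally Lipschitz maps, as roof duality itself requires.

## 2. Definitions

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and $m$ edges, and $D$ is a set of $M\ge2$ values. The set of assignments is $\Omega=D^V$. Logarithms are to base 2, and $A+x$ means $A\cup\{x\}$.

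**Definition 2.1** *A* cost vector *$\theta$ for $(G,M)$ consists of a table $\theta_e:D^e\to\mathbb R$ for each edge $e$. Its optimal value is*
$$\mathrm{opt}(\theta)=\min_{x\in\Omega}\sum_{e\in E}\theta_e(x|_e)=\min_{x\in\Omega}\langle\theta,\chi_x\rangle,$$
*where $\chi_x(e,c)$ is 1 if $x|_e=c$ and 0 otherwise.*

*The* local polytope *$Q$ consists of the vectors $\mu\ge0$ such that:*

- *$\sum_c\mu(e,c)=1$ for each edge $e$;*
- *for each $v\in V$ and $a\in D$, the sum $\sum_{c:\,c_v=a}\mu(e,c)$ is the same for all edges $e$ containing $v$.*

*The* basic linear relaxation *is $\mathrm{lp}(\theta)=\min_{\mu\in Q}\langle\theta,\mu\rangle$.*

Unary costs can be absorbed into the tables. Each $\chi_x$ lies in $Q$, so $\mathrm{lp}\le\mathrm{opt}$. See Werner (2007) for a survey of this relaxation.

Let $Y=Y_1\times\dots\times Y_r$ be a product of finite totally ordered sets, with componentwise minimum $\wedge$ and maximum $\vee$. A function $F:Y\to\mathbb R\cup\{\infty\}$ is *submodular* if $F(y\wedge y')+F(y\vee y')\le F(y)+F(y')$ for all $y,y'$.

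**Definition 2.2** *A* submodular family *on an open set $\Theta$ of cost vectors assigns to each $\theta\in\Theta$ a submodular function $F_\theta$ on a fixed product $Y$. The* feasible set *$\{y:F_\theta(y)<\infty\}$ must be non-empty and independent of $\theta$. The* size *of the family is $\sum_i(|Y_i|-1)$, and its* value *at $\theta$ is $\min_yF_\theta(y)$.*

*The family is a* model *of $(G,M)$ if its value is $\mathrm{opt}(\theta)$ for all $\theta\in\Theta$. It is an* LP-tight relaxation *if*
$$\mathrm{lp}(\theta)\le\min_yF_\theta(y)\le\mathrm{opt}(\theta)\qquad\text{for all }\theta\in\Theta .$$

Every model is an LP-tight relaxation. Unless stated otherwise, $\Theta$ is the set of all cost vectors with positive entries. No correspondence between the old and new variables is required.

The dependence on $\theta$ has to be restricted, since otherwise $F_\theta$ could be the constant function $\mathrm{opt}(\theta)$.

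**Definition 2.3** *A submodular family is* smooth *if $F_\theta(y)$ is differentiable in $\theta$ for each feasible $y$. It is* table-wise *if, for each feasible $y$,*
$$F_\theta(y)=\Phi_y(\psi_1(\theta),\dots,\psi_j(\theta)),$$
*where each $\psi_i$ is a locally Lipschitz function of a single table, and $\Phi_y$ is differentiable on an open set containing all the arguments that occur.*

Every smooth family is table-wise: take the $\psi_i$ to be the entries of $\theta$.

**Example 2.4** Take a directed network with $N$ vertices besides its source and sink. Let each capacity be either always infinite or a non-negative differentiable function of $\theta$, and suppose that some cut is finite. The cut function, plus any differentiable offset, is a smooth family of size $N$. □

**Example 2.5** Let $D=\{0,1\}$. *Roof duality* (Hammer, Hansen, & Simeone, 1984), in the form given by Kolmogorov (2010), uses two Boolean variables $y_v,y'_v$ for each $v$. A submodular table $\theta_{uv}$ is replaced by
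$$\tfrac12\bigl[\theta_{uv}(y_u,y_v)+\theta_{uv}(1-y'_u,1-y'_v)\bigr],$$
and any other table by
$$\tfrac12\bigl[\theta_{uv}(y_u,1-y'_v)+\theta_{uv}(1-y'_u,y_v)\bigr].$$
The sum of these terms is submodular, and its minimum is $\mathrm{lp}(\theta)$. The two expressions agree when the table is a sum of unary functions, so each term is continuous and piecewise linear in its table. Hence roof duality is a table-wise LP-tight relaxation of size $2n$. □

**Remark 2.6** For families that are affine in $\theta$, it makes no difference whether costs are integers or reals. Suppose that such a family satisfies Definition 2.2 for all positive integer $\theta$. Its linear part $\lim_{j\to\infty}F_{j\theta}/j$ then satisfies it for all positive rational $\theta$, and by continuity for all positive real $\theta$.

Finally, the *treedepth* of a graph is the least height, counted in vertices, of a rooted forest on its vertex set in which the ends of each edge are ancestor and descendant (Nešetřil & Ossona de Mendez, 2006). We use the following standard facts:

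- The treedepth of a graph is the maximum over its components.
- Deleting a vertex lowers the treedepth by at most one.
- The path $P_n$ has treedepth $\lceil\log(n+1)\rceil$, and $K_n$ has treedepth $n$.

We write $d=\mathrm{td}(G)$, so that $2\le d\le n$.

## 3. Consistent Orders

We first prove a lower bound for a purely combinatorial structure. In Section 4 we extract such a structure from every small smooth LP-tight relaxation.

**Definition 3.1** *A* consistent system with $R$ blocks *gives, for each edge $e$, a random linear order $\prec_e$ of $\Omega$ with the following properties. Here $S_e(y)$ denotes the set of predecessors of $y$ in $\prec_e$.*

- *(C1) Each outcome of $\prec_e$ is divided into at most $R$ intervals, called* blocks, *on each of which $y|_e$ is constant.*
- *(C2) Over all edges and outcomes, at most $M^{4n}$ different sets occur as initial segments.*
- *(C3) For every $v\in V$, $a\in D$ and $\varphi:2^\Omega\to\mathbb R$, the expectation of*
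$$\sum_{y\in\Omega:\ y_v=a}\bigl[\varphi(S_e(y)+y)-\varphi(S_e(y))\bigr]$$
*is the same for all edges $e$ containing $v$.*

**Example 3.2** For the path in Example 1.1, order the assignments lexicographically by $(x_2,x_1,x_3)$ for the first edge, and by $(x_2,x_3,x_1)$ for the second. At the middle vertex both sums in (C3) telescope to $\varphi(\{x:x_2\le a\})-\varphi(\{x:x_2<a\})$. This is a consistent system with $M^2$ blocks. □

The main result of this section, Proposition 3.6, says that nearly $M^d$ blocks are always needed. The idea is to locate a random assignment $x$ within larger and larger random samples. Two orders that share a variable $v$ place $x$ in nearly the same way, unless the position of $x$ confines $x_v$ to a short list. A sample much smaller than $M^d$ can rarely confine $d$ variables, and deleting fewer than $d$ vertices in rounds cannot exhaust a graph of treedepth $d$. So some variable stays unconfined, which forces the blocks to be short.

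We begin with a lemma saying that a random order with few possible initial segments seldom takes an unlikely step.

**Lemma 3.3** *Let $\Lambda,t\ge1$ be integers and $\delta=1/(2t^3)$. Consider a random linear order of a finite set $U$ with at most $2^\Lambda$ possible initial segments. Let $\pi(A)$ be the probability that $A$ is an initial segment. For $x\notin A$, let $\pi(A,x)$ be the probability that both $A$ and $A+x$ are initial segments. Then*
$$\sum_{x\in U}\ \sum_{A\subseteq U\setminus\{x\}}\min\bigl\{\pi(A,x),\ \delta\pi(A)+\delta\pi(A+x)\bigr\}\le\frac{7\Lambda|U|}{t}.$$

**Proof:** We have $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for non-negative numbers, and reversing the order exchanges the roles of $\pi(A)$ and $\pi(A+x)$. So it suffices to show that
$$\sum_{x,A}\min\{\pi(A,x),\delta\pi(A)\}\le(\Lambda+\tfrac52)|U|/t. \tag{1}$$

Consider the Markov chain that starts at $\emptyset$ and steps from $A$ to $A+x$ with probability $\pi(A,x)/\pi(A)$. By induction on $|A|$, it visits $A$ with probability $\pi(A)$ and takes this step with probability $\pi(A,x)$. Call a step *rare* if its transition probability is at most $1/(2t^2)$.

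A step that is not rare has $\delta\pi(A)\le\pi(A,x)/t$. Such steps therefore contribute at most $|U|/t$ to (1). The other terms sum to at most the expected number of rare steps taken.

Consider $t$ consecutive steps from a given state $A$, and fix a possible final state $A'$. Given the past, each step has probability at most $1/(2t)$ of being rare and adding one of the $t$ elements of $A'\setminus A$. So the probability of reaching $A'$ with at least $j$ rare steps is at most $\binom tj(2t)^{-j}\le2^{-j}$. There are at most $2^\Lambda$ choices of $A'$. Hence the expected number of rare steps among these $t$ is at most
$$\sum_{j\ge1}\min\{1,2^{\Lambda-j}\}=\Lambda+1 .$$

Divide the steps into $\lfloor|U|/t\rfloor$ such groups, followed by a remainder. During the remainder fewer than $t$ elements are available, so each step is rare with probability at most $1/(2t)$. The expected number of rare steps is thus at most $(\Lambda+\frac32)|U|/t$, which gives (1). □

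Now fix a consistent system. Put $\lambda=\lceil n\log M\rceil$, and let $\kappa\ge0$ be an integer with $2^{\kappa+2}\le M^n$. In particular, $\kappa+2\le\lambda$.

Choose a uniformly random sequence $x,w_1,\dots,w_{2^{\kappa+1}-1}$ of distinct elements of $\Omega$, independently of the orders. We write $\mathbb E$ for expectation over this sequence. For $0\le k\le\kappa+1$, let $W_k=\{w_1,\dots,w_{2^k-1}\}$.

A *cell of level $k$* is a subset $T\subseteq W_k$, and cells of different levels are regarded as distinct. The *children* of $T$ are the cells $T'$ of level $k+1$ with $T'\cap W_k=T$. The cells form a tree whose root is the only cell of level 0.

For a fixed sequence and a cell $T$ of level $k$, define the following probabilities over the orders:
$$\sigma_e(T)=\Pr[\,T\text{ is an initial segment of }W_k\text{ under }\prec_e\,],$$
$$f_e(T)=\Pr[\,S_e(x)\cap W_k=T\,].$$
Put $\sigma=\sum_e\sigma_e$ and $f=\sum_ef_e$, and let $\sigma^+(T)$ be the sum of $\sigma$ over the children of $T$. Each $f_e$ equals 1 at the root, and its value at a cell is the sum of its values at the children. Also
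$$f(T)\le\sigma(T),\qquad\sum_{T\text{ of level }k}\sigma(T)=m2^k. \tag{2}$$

**Lemma 3.4** *Let $t\ge1$ be an integer, let $\gamma=1/(2\lambda t^3)$, and put $\varepsilon(T)=\min\{f(T),\gamma\sigma^+(T)\}$. For each $k\le\kappa$,*
$$\mathbb E\sum_{T\text{ of level }k}\varepsilon(T)\le\frac{29m\lambda}{t}.$$

**Proof:** Let $\prec$ be the order $\prec_e$ for a uniformly random edge $e$. Then $\sigma/m$ and $f/m$ are the corresponding probabilities for $\prec$.

We first compare $\sigma^+$ with $\sigma$. Fix an outcome of $\prec$, and call the elements of $W_{k+1}\setminus W_k$ *new*. The elements of $W_k$ divide the new elements into gaps, one for each initial segment $T$ of $W_k$. If the gap of $T$ contains $j$ new elements, then exactly $j+1$ children of $T$ are initial segments of $W_{k+1}$. Other cells of level $k$ have no such children. Moreover, $j+1$ is at most $k+2$ plus the number of windows of $k+2$ consecutive new elements in the gap.

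The new elements occupy a uniformly random set of $2^k$ of the $2^{k+1}-1$ positions in $W_{k+1}$. Any $k+2$ given positions are all new with probability at most $2^{-(k+1)}$, because each position after the first is new with conditional probability at most $\frac12$. So the expected total number of such windows is at most 1. Averaging over $\prec$, we obtain
$$\sigma^+(T)\le\lambda\sigma(T)+\rho(T),\qquad\text{where }\rho\ge0\text{ and }\mathbb E\sum_T\rho(T)\le m .$$
Hence $\varepsilon(T)\le\min\{f(T),\delta\sigma(T)\}+\gamma\rho(T)$, with $\delta=1/(2t^3)$.

Now condition on the set $U=W_k+x$, in which $x$ is uniformly distributed. By (C2), Lemma 3.3 applies to the restriction of $\prec$ to $U$, with $\Lambda=4\lambda$. In its notation,
$$f(T)=m\,\pi(T,x),\qquad\sigma(T)\le m\bigl(\pi(T)+\pi(T+x)\bigr).$$
The required expectation is therefore at most $28m\lambda/t+\gamma m\le29m\lambda/t$. □

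Let $T$ be a cell of level $k$. We say that $w\in W_k$ *borders* $T$ in an order if $T$ is an initial segment of $W_k$, and $w$ is the last element of $T$ or the first element of $W_k\setminus T$.

Let $\nu_{v,a}(T)$ be the expected number of elements $w$ with $w_v=a$ that border $T$ in $\prec_e$, summed over all edges $e$. Here too the sequence is fixed. Let $\nu^+_{v,a}(T)$ be the sum of $\nu_{v,a}$ over the children of $T$. At most two elements border a cell, so for each $v$,
$$\sum_{a\in D}\nu^+_{v,a}(T)\le2\sigma^+(T). \tag{3}$$
Note that $\sigma$, $\sigma^+$, $\nu$ and $\nu^+$ do not depend on $x$.

**Lemma 3.5** *If the edges $e$ and $e'$ both contain $v$, then $|f_e(T)-f_{e'}(T)|\le\nu_{v,x_v}(T)$ for every cell $T$.*

**Proof:** We may assume $e\ne e'$. Let $T$ have level $k$. Apply (C3) with $a=x_v$, taking $\varphi(A)=1$ if $x\notin A$ and $A\cap W_k=T$, and $\varphi(A)=0$ otherwise.

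For the edge $e$, the term $y=x$ has expectation $-f_e(T)$. The terms with $y\notin W_k+x$ vanish. A term with $y\in W_k$ has absolute value at most 1, and vanishes unless $y$ borders $T$. The same holds for $e'$, and equating the two expectations gives the result. □

**Proposition 3.6** *Let $t=120m\lambda^2$ and $B=4n^2\lambda^2t^3$. Every consistent system with $R$ blocks satisfies*
$$R\ge\frac{1}{16m^2}\Bigl(\frac MB\Bigr)^d .$$

**Proof:** Put $X=(M/B)^d$. If $X<8m$, the bound follows from $R\ge1$. Otherwise let $\kappa$ be the largest integer with $2^\kappa\le X/(8m)$. Then $\kappa\ge0$ and $2^{\kappa+2}\le X\le M^n$, so the construction above applies. Take $\gamma$ and $\varepsilon$ as in Lemma 3.4.

*Step 1: exposed cells have little weight.* Let $T$ have level at most $\kappa$. Call a value $a$ *heavy for $v$ at $T$* if
$$\nu^+_{v,a}(T)>\gamma\sigma^+(T)/n .$$
By (3), at most $2n/\gamma=4n\lambda t^3$ values are heavy for $v$ at $T$. Let $K(T)$ be the set of vertices $v$ such that $x_v$ is heavy for $v$ at $T$ or at an ancestor of $T$. Call $T$ *exposed* if $|K(T)|\ge d$.

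Fix all the $w_i$ and a cell $T$ of level $\kappa$. For each $v$, the values heavy at $T$ or at an ancestor form a list of size at most $4n\lambda^2t^3=B/n$. These lists do not depend on $x$. Since $x$ is uniform on at least half of $\Omega$, the cell $T$ is exposed with probability at most
$$2\binom nd\Bigl(\frac{B}{nM}\Bigr)^d\le2X .$$
By (2), it follows that
$$\mathbb E\sum_{T\text{ exposed, of level }\kappa}f(T)\le2X\cdot m2^\kappa\le\tfrac14. \tag{4}$$

*Step 2: territories.* To each unexposed cell $T$ of level at most $\kappa$ we assign a non-empty connected set $H(T)\subseteq V\setminus K(T)$, called its *territory*. It is contained in the territory of the parent of $T$, and satisfies
$$\mathrm{td}(G[H(T)])\ge d-|K(T)| .$$

To construct it, start from the territory of the parent, or from $V$ if $T$ is the root. Delete the vertices that have newly entered $K$, and keep a component of largest treedepth. Each deletion lowers the treedepth by at most one, so the inequality is maintained. Since $|K(T)|<d$, such a component exists.

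Define
$$g(T)=\begin{cases}f(T)&\text{if }T\text{ is exposed,}\\ \min\{f_e(T):e\cap H(T)\ne\emptyset\}&\text{otherwise.}\end{cases}$$
Then $0\le g\le f$, and $g\ge1$ at the root.

*Step 3: little weight is lost between levels.* We claim that every cell $T$ of level less than $\kappa$ satisfies
$$\sum_{T'\text{ a child of }T}g(T')\ge g(T)-\varepsilon(T). \tag{5}$$
If $T$ is exposed then so are its children, and the sum equals $g(T)$.

Otherwise, fix an edge $e_0$ meeting $H(T)$. For each child $T'$ there is an edge $e$ meeting $H(T)$ with $g(T')\ge f_e(T')$. Take a simple path $v_1,\dots,v_j$ in $G[H(T)]$ from an end of $e_0$ to an end of $e$. Applying Lemma 3.5 along the edges $e_0,v_1v_2,\dots,v_{j-1}v_j,e$ gives
$$g(T')\ge f_{e_0}(T')-\sum_{v\in H(T)}\nu_{v,x_v}(T').$$
For $v\in H(T)$, the value $x_v$ is not heavy at $T$. Summing over the children therefore gives
$$\sum_{T'}g(T')\ge f_{e_0}(T)-\gamma\sigma^+(T)\ge g(T)-\gamma\sigma^+(T).$$
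The sum is also at least $0\ge g(T)-f(T)$. This proves (5).

*Step 4: the remaining weight needs many blocks.* Say that $x$ is *final* in $\prec_e$ if no element of $W_{\kappa+1}$ follows $x$ within its block. For $T$ of level $\kappa$, put
$$h(T)=\sum_e\Pr[\,S_e(x)\cap W_\kappa=T\text{ and }x\text{ is final in }\prec_e\,].$$
For a fixed order, at most $R$ of the $2^{\kappa+1}$ elements of $W_{\kappa+1}+x$ come last among those elements in their block. Given this set, $x$ is uniform in it. Hence
$$\mathbb E\sum_Th(T)\le mR/2^{\kappa+1}. \tag{6}$$

Let $T$ be an unexposed cell of level $\kappa$. Choose $v\in H(T)$ and an edge $e$ containing $v$. Suppose that $S_e(x)\cap W_\kappa=T$ and that $x$ is not final in $\prec_e$. Then the first element $w$ of $W_{\kappa+1}$ after $x$ lies in the block of $x$, so $w_v=x_v$ by (C1). This element borders the child $S_e(x)\cap W_{\kappa+1}$ of $T$. Therefore
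$$g(T)\le f_e(T)\le\nu^+_{v,x_v}(T)+h(T)\le\gamma\sigma^+(T)+h(T).$$
Since also $g(T)\le f(T)$, we have
$$g(T)\le\varepsilon(T)+h(T). \tag{7}$$

Now apply (5) from the root down to level $\kappa$, apply (7) to the unexposed cells there, and take expectations. Lemma 3.4, (4) and (6) give
$$1\le(\kappa+1)\frac{29m\lambda}{t}+\frac14+\frac{mR}{2^{\kappa+1}}\le\frac12+\frac{mR}{2^{\kappa+1}}.$$
Thus $mR\ge2^\kappa>X/(16m)$, as required. □

## 4. Submodular Families

To obtain a consistent system, we examine a family at a cost vector $s\mathbf 1$, all of whose entries equal the same number $s$. There every assignment is optimal.

In the next two lemmas, $F$ is an LP-tight relaxation of $(G,M)$ of size $N$ on a neighbourhood of $s\mathbf 1$. We assume that $F_\theta(y)$ is differentiable at $s\mathbf 1$ for every feasible $y$.

In a poset with least element $\bot$ and greatest element $\top$, an *ideal* will mean a down-set that contains $\bot$ but not $\top$.

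**Lemma 4.1** *There is such a poset $P$, with at most $N+2$ elements, and there are vectors $z_p$ for $p\in P$ with sum zero, such that the vectors $z(I)=\sum_{p\in I}z_p$ have the following properties.*

1. *For every ideal $I$, we have $z(I)\in Q$.*
2. *For every $x\in\Omega$, there is an ideal $I_x$ with $z(I_x)=\chi_x$.*

**Proof:** The minimum of $F_{s\mathbf 1}$ is $sm$, and by submodularity its minimizers form a sublattice $L$ of $Y$. For $y\in L$, let $\zeta(y)$ be the gradient of $\theta\mapsto F_\theta(y)$ at $s\mathbf 1$.

For $y,y'\in L$, the function
$$\theta\mapsto F_\theta(y)+F_\theta(y')-F_\theta(y\wedge y')-F_\theta(y\vee y')$$
is non-negative near $s\mathbf 1$ and vanishes there. Its gradient at $s\mathbf 1$ is therefore zero, that is,
$$\zeta(y)+\zeta(y')=\zeta(y\wedge y')+\zeta(y\vee y'). \tag{8}$$

For any real vector $\eta$ and any $\tau>0$, we have $\mathrm{lp}(s\mathbf 1+\tau\eta)=sm+\tau\,\mathrm{lp}(\eta)$, and likewise for $\mathrm{opt}$. Since $Y$ is finite,
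$$\min_yF_{s\mathbf 1+\tau\eta}(y)=sm+\tau\min_{y\in L}\langle\eta,\zeta(y)\rangle+o(\tau)\qquad\text{as }\tau\downarrow0 .$$
Hence $\mathrm{lp}(\eta)\le\min_{y\in L}\langle\eta,\zeta(y)\rangle\le\mathrm{opt}(\eta)$ for every $\eta$. By separation of convex sets,
$$\mathrm{conv}\{\chi_x:x\in\Omega\}\subseteq\mathrm{conv}\,\zeta(L)\subseteq Q .$$
Each $\chi_x$ is a 0/1 vector and $Q$ lies in the unit cube. So $\chi_x$ is an extreme point of $Q$, and must belong to $\zeta(L)$.

By the theorem of Birkhoff (1937), the finite distributive lattice $L$ is isomorphic to the lattice of down-sets of a poset $P_0$. The number of elements of $P_0$ is the length of a longest chain in $L$, which is at most $N$. Identify $L$ with this lattice of down-sets.

For $p\in P_0$, let $J_p=\{q:q\le p\}$ and $z_p=\zeta(J_p)-\zeta(J_p\setminus\{p\})$. If $p$ is maximal in a down-set $J$, then applying (8) to $J\setminus\{p\}$ and $J_p$ gives $\zeta(J)=\zeta(J\setminus\{p\})+z_p$. Hence $\zeta(J)=\zeta(\emptyset)+\sum_{p\in J}z_p$.

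Finally, adjoin $\bot$ and $\top$ to $P_0$, with $z_\bot=\zeta(\emptyset)$ and $z_\top=-\zeta(P_0)$. □

**Lemma 4.2** *If $N\le M^n$, then there is a consistent system with $N+1$ blocks.*

**Proof:** Take $P$ from Lemma 4.1, and form the acyclic digraph with an arc $(p,q)$ whenever $p<q$. We use the following form of the theorem of Gale (1957). In a digraph without capacity bounds, prescribed net outflows with sum zero are realized by a non-negative flow if and only if their sum is non-negative on each vertex set that no arc enters.

Here those sets are $\emptyset$, $P$ and the ideals. So for each edge $e$ of $G$ and each $c\in D^e$ there is a flow $\alpha^{e,c}\ge0$ with net outflow $z_p(e,c)$ at every $p$. The amount of this flow leaving an ideal $I$ is $z(I)(e,c)$.

Put $A_p=\{x\in\Omega:p\notin I_x\}$. Then $A_\bot=\emptyset$, $A_\top=\Omega$, and $A_p\subseteq A_q$ whenever $p<q$. An arc $(p,q)$ leaves $I_x$ exactly when $x\in A_q\setminus A_p$. Since $z(I_x)=\chi_x$, it follows that
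$$\alpha^{e,c}(p,q)>0\ \text{ and }\ x\in A_q\setminus A_p\quad\Longrightarrow\quad x|_e=c. \tag{9}$$

For every ideal $I$ we have $\sum_cz(I)(e,c)=1$. Hence $\sum_c\alpha^{e,c}$ is a unit flow from $\bot$ to $\top$. Decompose it into a probability distribution on paths $\bot=p_0<p_1<\dots<p_j=\top$.

Given such a path, define $\prec_e$ by listing the sets $A_{p_i}\setminus A_{p_{i-1}}$ in turn, each in one fixed reference order of $\Omega$. Take these sets as the blocks. Property (C1) follows from (9), as $j\le N+1$.

An initial segment is determined by an arc and the number of elements taken from its block. So there are at most $(N+2)^2M^n\le M^{4n}$ initial segments, which is (C2).

For (C3), the sum over the block of an arc $(p,q)$ telescopes to $\varphi(A_q)-\varphi(A_p)$. If that block is non-empty, then by (9) at most one $\alpha^{e,c}$ is positive on the arc, and this $c$ is the value of $y|_e$ on the block. The expectation in (C3) is therefore
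$$\sum_{c:\,c_v=a}\ \sum_{p<q}\alpha^{e,c}(p,q)\bigl[\varphi(A_q)-\varphi(A_p)\bigr]=-\sum_{p\in P}\varphi(A_p)\sum_{c:\,c_v=a}z_p(e,c).$$
Each $z_p$ is a linear combination of points of $Q$. So the last inner sum is the same for all edges $e$ containing $v$. □

Lemma 4.2 and Proposition 3.6 together give our main result.

**Theorem 4.3** *There is an absolute constant $C$ such that, for every connected graph $G$ with $n\ge2$ vertices and every $M\ge2$, each smooth LP-tight relaxation of $(G,M)$ has size at least*
$$\left(\frac{M}{C\,n^{18}\log^8M}\right)^{\mathrm{td}(G)} .$$
*In particular, this holds for each smooth model. It is enough that the relaxation be defined on a neighbourhood of one vector $s\mathbf 1$ and be differentiable at that vector.*

**Proof:** Let $N$ be the size. Lemma 4.1 provides more than one ideal, so $N\ge1$. Taking $C\ge1$, we may assume that $N\le M^n$. Lemma 4.2 and Proposition 3.6 then give
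$$N\ge\frac{N+1}{2}\ge\frac{1}{32m^2}\Bigl(\frac MB\Bigr)^d .$$
Since $d\ge2$, we have $32m^2\le8n^4\le(3n^2)^d$. Finally, $B=O(n^2m^3\lambda^8)=O(n^{16}\log^8M)$. □

The exponent cannot be improved, and it is attained within the binary class of Cohen et al. (2004). The construction encodes the pseudo-tree search of Freuder and Quinn (1985).

**Proposition 4.4** *Every $(G,M)$ has a model of size less than $nM^{\mathrm{td}(G)}$ that consists of crisp binary submodular constraints and unary constraints linear in $\theta$.*

**Proof:** Take a rooted tree on $V$ that witnesses the treedepth. Let the path from the root to $v$ be $u_1,\dots,u_j=v$. Introduce a variable $y_v$ with domain $D^j$, ordered lexicographically. Give its value $(a_1,\dots,a_j)$ the unary cost
$$\sum_{i<j:\ u_iv\in E}\theta_{u_iv}(a_i,a_j).$$

If $v$ has a parent $u$, require $y_u$ to be obtained by deleting the last component of $y_v$. This deletion map is monotone, so its graph is closed under $\wedge$ and $\vee$. The corresponding function with values 0 and $\infty$ is therefore submodular.

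The feasible assignments correspond to the elements of $\Omega$, and each edge of $G$ is charged exactly once. □

**Corollary 4.5** *Fix a connected graph $G$ of treedepth $d\ge2$. The least size of a smooth model of $(G,M)$ lies between $\Omega(M^d/\log^{8d}M)$ and $O(M^d)$. So does the least size of a smooth LP-tight relaxation.*

Thus the exponent is not lowered by allowing higher arities, or by settling for the linear programming bound in place of the optimum.

## 5. Applications

We now apply Theorem 4.3 to several quantities that can be computed in polynomial time. All the lower bounds in this section hold for table-wise families, by the following observation.

**Lemma 5.1** *Let $\Theta$ be the set of cost vectors for $(G,M)$ with all entries in $(0,2)$. Let $\theta\mapsto\theta'$ be an affine map from $\Theta$ into the domain of a table-wise family $F$, such that each table of $\theta'$ depends on at most one entry of $\theta$. If $F_{\theta'}$ minus some constant is an LP-tight relaxation of $(G,M)$ on $\Theta$, then the size of $F$ obeys the bound of Theorem 4.3.*

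**Proof:** Each $\psi_i(\theta')$ in Definition 2.3 is a locally Lipschitz function of one real entry of $\theta$, and so is differentiable almost everywhere on $(0,2)$. Choose $s\in(0,2)$ at which all these finitely many functions are differentiable. Then $F_{\theta'}(y)$ is differentiable at $\theta=s\mathbf 1$ for each feasible $y$, and Theorem 4.3 applies. □

Let $\mathrm{sp}_k(w)$ be the length of a shortest path from 1 to $k$ in the digraph on $\{1,\dots,k\}$ with an arc of length $w_{ij}$ for each $i<j$. We regard each arc length as a table with one entry.

**Theorem 5.2** *Every table-wise submodular family whose value is $\mathrm{sp}_k(w)$ for all arc lengths in $(0,k)$ has size $k^{\Omega(\log k)}$. Size $k^{O(\log k)}$ is attained by a cut network in which every capacity is one of the arc lengths.*

**Proof:** For large $k$, let $r$ be the largest integer with $r^{20}+2\le k$, and put $M=r^{19}$. Choose $r$ consecutive layers of $M$ vertices each, strictly between 1 and $k$. Given a cost vector $\theta$ for $(P_r,M)$ with entries in $(0,2)$, assign lengths as follows:

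- Arcs between consecutive layers receive the corresponding entries of $\theta$.
- Arcs from 1 to the first layer, and from the last layer to $k$, have length 1.
- All other arcs have length $2r+1<k$.

A path using only the first two kinds of arc has length less than $2r$, so $\mathrm{sp}_k=\mathrm{opt}(\theta)+2$. By Lemma 5.1, the size is at least
$$\left(\frac{r}{C(19\log r)^8}\right)^{\lceil\log(r+1)\rceil}=k^{\Omega(\log k)} .$$

For the upper bound, recursively splitting a path at its middle vertex gives the usual formula for $\mathrm{sp}_k$ in $\min$ and $+$, of size $k^{O(\log k)}$. Turn it into a network, using series composition for $\min$ and parallel composition for $+$. □

**Example 5.3** Consider binary soft constraints along a path of $n$ variables, each with $n$ values. Put $k=\lfloor\sqrt n\rfloor$, and list the arcs of the digraph above in order of their tails. Assign the tables along the path as follows:

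- The first table allows only the pair $(1,1)$, at cost 0.
- There follows one table for each arc $(i,j)$. It allows each pair $(a,a)$ at cost 0, and the pair $(i,j)$ at cost $w_{ij}$.
- The remaining tables allow only $(k,k)$, at cost 0.

Give every other pair cost $k$, and then add 1 to every entry. For $n\ge4$ and lengths in $(0,k)$, the optimal value is $\mathrm{sp}_k(w)+n-1$. Each table depends on at most one length. By Theorem 5.2 and Proposition 4.4, the least size of a table-wise model of $(P_n,n)$ is $n^{\Theta(\log n)}$. □

**Example 5.4** The assignment problem combines an all-different constraint with unary costs. Take rows $1,\dots,k-1$ and columns $2,\dots,k$. Give the pair $(i,j)$ cost $1+w_{ij}$ if $i<j$, cost 1 if $i=j$, and cost $1+k$ if $i>j$.

A perfect matching that avoids the last kind of pair consists of a path from 1 to $k$ together with pairs $(i,i)$. For lengths in $(0,k)$, the optimal value is therefore $\mathrm{sp}_k(w)+k-1$. Regarding each cost as its own table, we conclude that every table-wise submodular family computing the optimal assignment value for all positive costs has size $k^{\Omega(\log k)}$. □

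Our last application contrasts with Example 2.5. Its proof encodes additions by three-valued variables, an idea due to Průša and Werner (2015).

**Theorem 5.5** *Every table-wise LP-tight relaxation of $(K_n,3)$ has size $2^{\Omega(n^{1/40})}$.*

**Proof:** Let $G=K_r$ and $M=r^{19}$. The local polytope $Q$ of $(G,M)$ is described by non-negative quantities satisfying
$$\sum_{c:\,c_v=a}\mu(e,c)=\mu(v,a),\qquad\sum_a\mu(v,a)=\omega,\qquad\omega=1 .$$
Introduce partial sums, so that every equation other than $\omega=1$ is an *addition* $\xi_1+\xi_2=\xi_3$ involving three distinct quantities. There are $O(r^2M^2)=O(r^{40})$ quantities and additions. At each point $\chi_x$, every quantity is 0 or 1.

Create a variable $u_\xi$ for each quantity and a variable $u_A$ for each addition, all with domain $\{0,1,2\}$. We can choose $r=\Theta(n^{1/40})$ so that there are at most $n$ variables, and pad with unconstrained ones. For each addition $A$, given by $\xi_1+\xi_2=\xi_3$, impose the binary constraints
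$$u_{\xi_1}=1\iff u_A=1,\qquad u_{\xi_2}=1\iff u_A=2,\qquad u_{\xi_3}=1\iff u_A\ne0 .$$
Impose $u_\omega=1$ in one table containing $u_\omega$.

Suppose that a point of the local polytope of $(K_n,3)$ gives no weight to any forbidden pair. Then its marginal weights on the events $u_\xi=1$ satisfy all the equations, and so define a point of $Q$. Conversely, each $\chi_x$ extends to an assignment that satisfies all the constraints.

Given $\theta$ with entries in $(0,2)$, form $\theta'$ as follows. Charge $\theta_e(c)$ when $u_{\mu(e,c)}=1$, in a table joining this variable to one of its addition variables. Add a constant $Z$ to each forbidden pair, and add 1 to every entry of every table. Each table of $\theta'$ depends on at most one entry of $\theta$.

The local polytope of $(K_n,3)$ has finitely many vertices, and $\theta$ is bounded. So we can choose $Z$, independently of $\theta$, such that no optimal vertex gives weight to a forbidden pair. Then
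$$\mathrm{lp}(\theta)\le\mathrm{lp}(\theta')-\binom n2\le\mathrm{opt}(\theta')-\binom n2\le\mathrm{opt}(\theta).$$
Lemma 5.1 now applies. Since $\mathrm{td}(K_r)=r$, the size is at least $\bigl(r/(C(19\log r)^8)\bigr)^r$, which exceeds $2^r$ for large $r$. □

## 6. Conclusion

For smooth reformulations that preserve the optimal value, the cost of making a problem submodular is governed by the treedepth of its constraint graph. On each fixed graph, a direct construction with binary constraints is optimal up to a polylogarithmic factor in the domain size, even among submodular functions of arbitrary arity. This complements the maximality theorem of Cohen et al. (2004) with a limit that is unconditional and applies to tractable problems.

Several questions remain. Theorem 4.3 gives no information about long paths over a fixed small domain. We have no matching upper bounds for Example 5.4 or Theorem 5.5, and we have not tried to optimize the exponent $1/40$. Our proofs also do not cover reformulations that only approximate the optimal value, or that recover an optimal assignment without preserving its value.
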